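# Hidden Random Patterns and a Sharp n/(ln n)^{1/3} Capacity Law for Minimum Energy Flow in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments show that a Hopfield network trained by minimum energy flow (MEF) on corrupted, unlabeled samples can acquire the uncorrupted sources as exact attractors. We determine when this happens for random sources. Take $K$ independent uniform $n$-bit patterns, with $\sqrt n\le K=o(n)$. Train on at least $n^{3+\varepsilon}$ samples whose bits are flipped with a fixed probability $p\in(0,1/2)$. We prove that exact storage of all the patterns has a sharp threshold at

$$K^*=\frac{(1-2p)^2}{4p(1-p)}\left(\ln\frac{1-p}{p}\right)^{-2/3}\frac{n}{(\ln n)^{1/3}}.$$

This exceeds the capacity $n/(4\ln n)$ of Hebb's rule by an unbounded factor, even if that rule is given the clean patterns. Below the threshold, the dynamics corrects random noise at every fixed rate less than $1/2$. For subexponential sample sizes, the entropy of the attractors reached from the data is then $\log_2K-o(1)$. The results concern the unmodified objective, with symmetric weights, learned thresholds, and no regularizer.

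**Keywords:** Hopfield networks; minimum energy flow; clustering; memory capacity; phase transition

## 1. Introduction

In 1982, Hopfield proposed storing binary patterns as fixed points of a recurrent network with symmetric weights [1]. Five years later, McEliece, Posner, Rodemich, and Venkatesh showed that his outer-product rule stores $n/(4\ln n)$ random patterns exactly on $n$ nodes [2]. That rule is handed the patterns it must store. An organism, however, sees only noisy instances of the things it remembers.

Minimum energy flow (MEF) is a convex objective with a local gradient rule that appears to cope with this difficulty. Hillar, Sohl-Dickstein, and Koepsell [3], building on [4], found that it recovers fingerprints bit for bit from corrupted copies. Hillar, Chan, Taubman, and Rolnick [5] developed the observation into a clustering method: train on the samples, run the dynamics from each one, and compute the entropy of the attractors reached. Their evidence for this method is experimental. It leaves open why patterns that were never seen should become exact fixed points, and how many can.

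We answer both questions in the random model of [5] (Figure 1), for fixed noise, $\sqrt n\le K=o(n)$ sources, and at least $n^{3+\varepsilon}$ samples. We show that MEF inherits the crosstalk of the outer-product rule, multiplied by a factor proportional to the load $K/n$. The largest outer-product crosstalk has order $\sqrt{(K/n)\ln n}$. Errors therefore first appear when $(K/n)^3\ln n$ reaches a constant, which we compute (Theorem 1). Below that point we also prove exact recall (Theorem 2) and, for subexponential sample sizes, consistency of the entropy estimate (Corollary 1).

The difficulty is that the minimizer has no closed form, while exact storage depends on the worst of $nK$ constraints. Symmetry of the weights also prevents us from treating the neurons as separate regression problems, for which leave-one-out methods are available [6]. Instead, we estimate the minimizer together with its response to every one-bit change in the sources, using a norm that is submultiplicative under matrix products.

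Section 2 describes applications and earlier work. Section 3 defines the model, Section 4 states the results, and Section 5 proves them. Sections 6 and 7 discuss their scope and conclude.

## 2. Applications

### 2.1. Unsupervised Clustering

The emergence of prototypes from noisy examples has been studied for Hebbian and related rules by statistical mechanics and simulation [7–9]. That work mainly concerns attractors having a large overlap with a prototype. The entropy method of [5] needs more, since two samples from one cluster must reach the *same* state. We know of no earlier proof of this property for MEF in the present model.

Separating these clusters is easy for a dedicated algorithm. The question here is whether a generic synaptic rule does so without labels or knowledge of $K$ and $p$.

### 2.2. Memory Capacity

Given clean random patterns, the outer-product rule has linear-size basins below its capacity [10]. A signal-to-noise analysis of Storkey's rule gives capacity of order $n/\sqrt{\ln n}$ [11], and projection and perceptron rules reach order $n$ [12,13]. MEF on clean data stores every strictly storable set [3]. Theorem 1 thus shows that a fixed amount of training noise costs MEF a factor of order $(\ln n)^{1/3}$ relative to linear capacity.

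Specially structured sets can be far larger [5,14,15], and Murray et al. prove that MEF generalizes across graph orbits from clean samples [16]. Those results do not address random sources seen through noise.

### 2.3. Theory of Learning

The energy flow is a sum of interaction screening losses, whose consistency is known when the data follow a Lenz–Ising law [17]. A mixture of noisy clusters is generally not such a law. The authors of [5] suggest that learning rules can be told apart by their behavior. Table 1 does so for three of them.

**Table 1.** Thresholds for storing all sources from unlimited noisy data. Here $\beta=\frac12\ln\frac{1-p}{p}$.

| Learning rule | Threshold | Source |
|---|---|---|
| Outer-product | $n/(4\ln n)$ | [2] |
| Delta (least squares) | $(\beta/\sinh\beta)^{2/3}K^*$ | Corollary 2 |
| Minimum energy flow | $K^*$ | Theorem 1 |

## 3. Background

### 3.1. Hopfield Networks

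A network is a symmetric matrix $W\in\mathbb R^{n\times n}$ with zero diagonal, together with thresholds $\theta\in\mathbb R^n$. A state $x\in\{\pm1\}^n$ has energy $E_x=-\frac12x^\top Wx+\theta^\top x$ and input $h(x)=Wx-\theta$. A *sweep* visits the nodes in an order fixed in advance, replacing $x_i$ by the sign of $h_i(x)$. The treatment of ties will not matter. This is the $\{0,1\}$ model of [5] after an affine change of variables.

### 3.2. Hidden Centers

The *centers* $\xi^1,\dots,\xi^K$ are the columns of a uniformly random matrix $\Xi\in\{\pm1\}^{n\times K}$. The *$p$-corruption* of a state flips each bit independently with probability $p$. Given $\Xi$, the data $x^1,\dots,x^m$ are independent $p$-corruptions of uniformly chosen centers. Put

$$r=1-2p,\quad \beta=\tfrac12\ln\tfrac{1-p}{p},\quad \lambda=\frac{4p(1-p)}{r^2}=\frac1{\sinh^2\beta},\quad \alpha=\frac Kn,\quad \gamma=\lambda\alpha.$$

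Throughout, $p\in(0,1/2)$ and $\varepsilon\in(0,1)$ are fixed, $n\to\infty$, and

$$\sqrt n\le K=o(n),\qquad m\ge n^{3+\varepsilon}.\tag{1}$$

We write *w.h.p.* for "with probability tending to one."

### 3.3. Minimum Energy Flow

**Definition 1** ([5]). The energy flow of the data is

$$EF(W,\theta)=\frac1m\sum_{s=1}^m\sum_{i=1}^n e^{-x_i^sh_i(x^s)}.$$

The exponent is $(E_x-E_{x'})/2$, where $x'$ is the sample $x$ with bit $i$ flipped. The *MEF network* is the minimizer of $EF$.

**Proposition 1.** *If $x$ is the $p$-corruption of any state $\xi$, then*

$$\mathbb E\big[e^{-x_ih_i(x)}\mid (x_j)_{j\ne i}\big]=2\sqrt{p(1-p)}\,\cosh\big(\beta\xi_i-h_i(x)\big).$$

*Proof.* Since $h_i$ does not depend on $x_i$, the left side is $(1-p)e^{-\xi_ih_i}+pe^{\xi_ih_i}$. ∎

In expectation, MEF therefore regresses on the clean pattern without seeing it. The analogous identity for squared loss underlies self-supervised denoising [18]. Noise in the inputs acts like a ridge penalty [19], and ridge-type weights also arise in "dreaming" networks [20].

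### 3.4. Crosstalk

Define

$$T_{i\mu}=\frac1n\sum_{j\ne i}\sum_{\nu\ne\mu}\xi_i^\nu\xi_j^\nu\xi_j^\mu,\qquad t_{i\mu}=\xi_i^\mu T_{i\mu}.$$

For the outer-product rule, $\xi_i^\mu h_i(\xi^\mu)$ is a positive multiple of $1-1/n+t_{i\mu}$. Unlimited noisy data give that rule the same weights as clean data, up to the factor $r^2$.

## 4. Results

### 4.1. Critical Capacity

Let $K^*=n\sinh^2\beta\,/\,(4\beta^2\ln n)^{1/3}$, which is the quantity in the abstract.

**Theorem 1.** *Assume (1). W.h.p. the energy flow has a unique minimizer, and it has the following properties.*

*(A) If $K\le(1-\varepsilon)K^*$, every center is a fixed point. If $K\ge(1+\varepsilon)K^*$, some center is not.*

*(B) The fraction of centers that are fixed points is $1-o(1)$ if $K\le(1-\varepsilon)2^{1/3}K^*$, and $o(1)$ if $K\ge(1+\varepsilon)2^{1/3}K^*$.*

*(C) If $K=O(K^*)$, then uniformly in $i$ and $\mu$,*

$$r\,\xi_i^\mu h_i(\xi^\mu)=\beta+\operatorname{arcsinh}(\beta\gamma\,t_{i\mu})+o(1).$$

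### 4.2. Recall and Entropy Estimation

**Theorem 2.** *Assume (1) and $K\le(1-\varepsilon)K^*$, and fix $0\le q<1/2$. There are constants $\delta,c>0$ such that w.h.p. the MEF network satisfies the following for every center $\xi^\mu$.*

*(A) Every state within Hamming distance $\delta n$ of $\xi^\mu$ reaches it in $O(\ln n)$ sweeps.*

*(B) A fresh $q$-corruption of $\xi^\mu$ reaches it in $O(\ln n)$ sweeps with probability at least $1-e^{-cn}$.*

The test noise $q$ may exceed the training noise $p$, as it does in the fingerprint experiment of [5].

**Corollary 1.** *If in addition $\ln m=o(n)$, then w.h.p. every training sample converges to the center that generated it. Exactly $K$ attractors are reached, and their empirical entropy is $\log_2K-o(1)$.*

### 4.3. Comparison with the Delta Rule

**Corollary 2.** *Let $\sqrt n\le K=o(n)$. Theorem 1(A) holds for the Hopfield network minimizing the expected squared error $\mathbb E[\|x-h(x)\|_2^2\mid\Xi]$, with $K^*$ replaced by the strictly smaller value $(\beta/\sinh\beta)^{2/3}K^*$.*

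## 5. Proofs

We first analyze the expected objective with Gaussian input noise (Sections 5.2–5.4). We then restore binary noise and finite data (Section 5.5) and deduce the theorems.

Positive constants $C,c$ depend only on $p,\varepsilon,q$. For a matrix $f$, we write $\|f\|$ for its operator norm, $\|f\|_F$ for its Frobenius norm, $\|f\|_\infty$ for its largest absolute entry, and $\operatorname{row}(f)$ for the largest Euclidean norm of a row $f_i$. The entrywise product is $\circ$.

An event is *overwhelming* if it fails with probability at most $n^Ce^{-K}$. Such failures are negligible in expectations of polynomially bounded quantities. Finally, set

$$\ell=\gamma\sqrt{\alpha\ln n},\qquad\text{so that}\qquad 2\ell=\Big(\frac K{K^*}\Big)^{3/2}\frac{\sinh\beta}\beta.\tag{2}$$

### 5.1. Calculus and Concentration on the Cube

Let $f$ be a matrix-valued function of $\Xi$, with both dimensions at most $n$. For $k=(j,\nu)$, let $\Xi^k$ be $\Xi$ with entry $k$ flipped, and put $\delta_kf=f(\Xi^k)-f(\Xi)$. The *size* of a family of matrices $(e_k)$ is

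$$\sqrt n\sup_{\|y\|_F\le1}\Big(\sum_k\langle y,e_k\rangle^2\Big)^{1/2}.$$

Let $[f]$ be the size of $(\delta_kf)$, and let $\|f\|_+=\|f\|+[f]$. Both are evaluated at the given $\Xi$. For example, $[\Xi/\sqrt n]=2$.

Setting a fixed set of entries to zero does not increase $[f]$. Also, for every $k$ and every entry $e$,

$$\|\delta_kf\|_F^2\le[f]^2/n,\qquad \sum_k(\delta_kf_e)^2\le[f]^2/n.\tag{3}$$

**Lemma 1.**

*(a) If the product $fg$ has inner dimension $d$, then*
$$[fg]\le\|f\|[g]+[f]\|g\|+\sqrt{d/n}\,[f][g].$$
*In particular, $\|fg\|_+\le\|f\|_+\|g\|_+$.*

*(b) If $f$ is diagonal, then $[fg]\le\|f\|[g]+[f]\operatorname{row}(g)+[f][g]/\sqrt n$.*

*(c) Let $\psi$ act entrywise, with $|\psi''|\le C$ between corresponding entries of $f(\Xi)$ and each $f(\Xi^k)$. Then $\delta_k\psi(f)=\psi'(f)\circ\delta_kf+e_k$, where $(e_k)$ has size at most $C[f]^2/\sqrt n$.*

*Proof.* Let $\|y\|_F\le1$, and expand $\delta_k(fg)=f\,\delta_kg+(\delta_kf)g+\delta_kf\,\delta_kg$. The first two summands give the first two terms in (a) and (b). For the third, (3) gives

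$$\sum_k\langle y,\delta_kf\,\delta_kg\rangle^2\le\frac{[g]^2}n\sum_k\|(\delta_kf)^\top y\|_F^2.$$

Testing each of the $d$ columns of $\delta_kf$ against each column of $y$ bounds the last sum by $d[f]^2/n$. For diagonal $f$, (3) bounds it by $[f]^2/n$.

For (c), Taylor's theorem and Cauchy–Schwarz give $\langle y,e_k\rangle^2\le C\|\delta_kf\|_F^2\sum_ey_e^2(\delta_kf_e)^2$. Sum over $k$ and use (3). ∎

For a real function $u$ on the uniform cube, we use the Poincaré and logarithmic Sobolev inequalities [21]:

$$\operatorname{Var}u\le\tfrac14\mathbb E\sum_k(\delta_ku)^2,\qquad \operatorname{Ent}(u^2)\le\mathbb E\sum_k(-\delta_ku)_+^2.$$

The next lemma is a standard consequence of the latter, adapted to allow an exceptional set.

**Lemma 2.** *Suppose $F$ is real and $\sum_k(-\delta_kF)_+^2\le A^2$ outside an event of probability $\pi$. Then*

$$\Pr(F>\operatorname{med}F+t)\le2e^{-ct^2/A^2}+5n^2\pi.$$

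*Proof.* Suppose $\Pr(F>s)\le2^{-j}$, with $j\ge1$. Let $u=\min\{(F-s)_+,d\}$, where $d=3A/\sqrt j$. Jensen's inequality gives $\operatorname{Ent}(u^2)\ge j\ln2\cdot\mathbb Eu^2$. Hence

$$d^2j\ln2\cdot\Pr(F>s+d)\le A^22^{-j}+d^2n^2\pi.$$

If $5n^2\pi\le2^{-j}$, this gives $\Pr(F>s+d)\le2^{-j-1}$. Start at the median with $j=1$ and iterate. The first $j$ steps have total length at most $6A\sqrt j$. ∎

If $F$ is a maximum of functionals $\langle y,f\rangle$ over a fixed set of $y$ with $\|y\|_F\le1$, the sum in Lemma 2 is at most $[f]^2/n$.

Suppose in particular that $f$ is polynomially bounded, that $[f]\le A$ overwhelmingly for a number $A\ge1/n$, and that the entry $f_e$ has a symmetric law. Then, for every fixed $s\ge1$,

$$\Pr\big(|f_e|>CA\sqrt{\ln n/n}\big)\le n^{-3},\qquad \mathbb E|f_e|^s\le C_s(A/\sqrt n)^s.\tag{4}$$

### 5.2. The Gaussian Objective

Write $W=\beta w/r$, $\theta=-\beta b$, and $V=\Xi-w\Xi-b\mathbf 1^\top$. The input at a center satisfies

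$$\tfrac r\beta\,h_i(\xi^\mu)=\xi_i^\mu-V_{i\mu}-(1-r)b_i.\tag{5}$$

A corruption of $\xi^\mu$ has entries $r\xi_j^\mu(1+\zeta_j)$, where the $\zeta_j$ are independent, bounded, centered, and of variance $\lambda$. By Proposition 1, minimizing $\mathbb E[EF\mid\Xi]$ is equivalent to minimizing

$$\Phi(w,b)=\beta^{-2}\sum_{i,\mu}\mathbb E_\zeta\Big[\cosh\Big(\beta V_{i\mu}-\beta\sum_jw_{ij}\xi_j^\mu\zeta_j\Big)-1\Big].$$

Replace the $\zeta_j$ by Gaussians of the same variance, and replace $\beta$ by a parameter $\tau\in[0,\beta]$. This gives

$$\Psi_\tau(w,b)=\tau^{-2}\sum_{i,\mu}\big[\Gamma_i\cosh(\tau V_{i\mu})-1\big],\qquad \Gamma_i=e^{\tau^2\lambda\|w_i\|_2^2/2}.$$

All formulas at $\tau=0$ are understood by continuity. Since $\cosh\ge1$, both $\Phi$ and $\Psi_\tau$ are $1$-strongly convex for the distance

$$\|(w,b)-(w',b')\|_*^2=\|V-V'\|_F^2+\lambda K\|w-w'\|_F^2.$$

From now on $(w,b)$ is the unique minimizer of $\Psi_\tau$, viewed as a function of $\Xi$. Define

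$$J=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad X=\Xi J/\sqrt n,\qquad H=X^\top X-J,\qquad G=XX^\top.$$

Thus $\operatorname{row}(X)\le\sqrt\alpha$. With functions acting entrywise, also define

$$Y=\frac{\sinh(\tau V)}\tau,\qquad a=\frac{\Gamma Y}{\gamma\sqrt n},\qquad v=\frac V{\gamma\sqrt n},\qquad N=\frac{Y-V}{\gamma\sqrt n},\qquad z=a-X(I-H).$$

Here $\Gamma=\operatorname{diag}(\Gamma_i)$. Let $\Lambda$ be diagonal with entries $\Lambda_i=\Gamma_iK^{-1}\sum_\mu(1+\tau^2Y_{i\mu}^2)^{1/2}\ge1$. We aim to show that the error $z$ is small.

Differentiating $\Psi_\tau$ in $b$ and in $w_{ij}=w_{ji}$ gives

$$a=aJ,\qquad (\Lambda_i+\Lambda_j)w_{ij}=(aX^\top+Xa^\top)_{ij}\quad(i\ne j).\tag{6}$$

Let $\Delta$ be the diagonal part of $aX^\top$, and set $B=(\Lambda-I)w+w(\Lambda-I)+2\Delta$. Then $aX^\top+Xa^\top=2w+B$. Multiply on the right by $X$ and use $X-wX=\gamma vJ$. The result is

$$z+zH+Xz^\top X=2XH^2-2\gamma vJ+BX.\tag{7}$$

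The matrix $X^\top vJ$ is symmetric because $w$ is. So is $X^\top X(I-H)=J-H^2$. Hence $X^\top z-z^\top X=Q-Q^\top$, where $Q=X^\top(a-v)J$. Equation (7) becomes $(I+G)z=R-zH$, with

$$R=2XH^2-2\gamma vJ+BX+X(Q-Q^\top).$$

Since $(I-G/2)(I+G)=I-XHX^\top/2$, we obtain

$$z=(I-G/2)(R-zH)+\tfrac12XHX^\top z.\tag{8}$$

We need two general properties of these matrices.

*Symmetry.* The minimizer is equivariant under permutations of rows and of columns of $\Xi$. Negating row $i$ of $\Xi$ negates row $i$ of $X,V,a,N,z,b$, and row and column $i$ of $w$ and $aX^\top$. It leaves $H,\Lambda$, and $z^\top X$ unchanged.

*Polynomial bounds.* Comparison with $(w,b)=0$ gives $\min\Psi_\tau\le Cn^2$. Thus $V$, $w$, and $\Gamma_i\cosh(\tau V_{i\mu})$ are polynomially bounded, uniformly in $\Xi$ and $\tau$. The same is then true of the first and second derivatives of $\Psi_\tau$ in $(\tau,V,w)$ at the minimizer. By strong convexity and the implicit function theorem, all matrices above are bounded by $n^C$ and are $n^C$-Lipschitz in $\tau$.

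### 5.3. Stability of the Minimizer

Write $X_S$ for the rows of $X$ indexed by $S$, and let

$$\rho_\tau=\max\Big\{\|H\|,\ \max_{|S|\le K}\|X_S\|,\ \|N\|,\ \operatorname{row}(a),\ \operatorname{row}(w)\Big\}.$$

We will establish the bound

$$\|a\|_++\|w\|_+\le1000.\tag{9}$$

The following deterministic lemma shows that (9) improves itself when $\rho_\tau$ is small.

**Lemma 3.** *(a) Suppose (9) holds and $\rho_\tau\le1$. Put $\eta=\rho_\tau+\sqrt\alpha$. Then $\|N\|_+,\|v\|_+,\|\Lambda\|_+\le C$, and*

$$\|\Lambda-I\|+\|z\|_+\le C\eta,\qquad \|a\|_++\|w\|_+\le700+C\eta.$$

*(b) If $\tau=0$ and $\|H\|+\sqrt\alpha\le c$, then (9) holds and $\operatorname{row}(a)+\operatorname{row}(w)\le C(\|H\|+\sqrt\alpha)$.*

*Proof.* We have $\|X\|_+\le4$ and $\|X(I-H)\|_+\le72$. Since $H$ is $K\times K$, Lemma 1(a) gives $\|H^2\|_+\le C\eta$.

*Diagonal factors.* The numbers $\|w_i\|_2^2$ are the diagonal entries of $w^2$. Lemma 1(a,c) therefore gives $[\Gamma^{\pm1}]\le C$, while $\|\Gamma^{\pm1}-I\|\le C\eta$. For $\bar a=\Gamma^{-1}a$, Lemma 1(b) yields $\|a-\bar a\|_+\le C\eta$.

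It follows that $\|Y\|_+\le C\gamma\sqrt n$. The row averages of $(1+\tau^2Y^2)^{1/2}$ are thus $1+O(\alpha)$. By Lemma 1(c), the vector of these averages has $[\,\cdot\,]\le C\gamma\sqrt{n/K}\le C$. Hence $\|\Lambda-I\|\le C\eta$ and $[\Lambda]\le C$.

Also $\|\Delta\|\le\sqrt\alpha\|a\|$ and $[\Delta]\le4\|a\|_+$. Lemma 1(b) now gives

$$\|(\Lambda-I)w\|_+\le C\eta,\qquad \|\Delta X\|_+\le C\sqrt\alpha\,\|a\|_+.$$

Consequently $\|BX\|_+\le C\eta$.

*The nonlinear term.* We have $Y-V=\phi(Y)$, where $\phi(y)=y-\operatorname{arcsinh}(\tau y)/\tau$. This function satisfies $0\le\phi'(y)\le\min\{1,\beta|y|\}$ and $|\phi''|\le\beta$. With $P=\phi'(Y)$, Lemma 1(c) gives

$$\delta_kN=P\circ\delta_k\bar a+e_k,\qquad \operatorname{size}(e_k)\le C\gamma,\qquad \max_\mu\sum_iP_{i\mu}^2\le C\gamma^2n.\tag{10}$$

In particular $\|N\|_+\le C$ and $\|v\|_+=\|\bar a-N\|_+\le C$.

We claim that $\|X^\top N\|_+\le C\eta$. The operator norm is at most $C\eta$ by the definition of $\rho_\tau$. In the expansion

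$$\delta_k(X^\top N)=(\delta_kX)^\top N+(X+\delta_kX)^\top\delta_kN,$$

the first term has size at most $2\rho_\tau$. The terms containing $e_k$ have size at most $C\gamma$, by the proof of Lemma 1(a). Two terms remain. Fix $\|y\|_F\le1$.

First, apart from the $K$ largest entries in each column, all entries of $P$ are at most $C\sqrt\alpha$. Therefore $\|P\circ(Xy)\|_F\le C\eta$, and the family $X^\top(P\circ\delta_k\bar a)$ has size at most $C\eta$.

Second, for $k=(j,\nu)$, the only nonzero row of $(\delta_kX)y$ is row $j$, which equals $\pm2(Jy)_\nu/\sqrt n$. Thus

$$\sum_k\|P\circ((\delta_kX)y)\|_F^2=\frac4n\sum_{\nu,\mu}(Jy)_{\nu\mu}^2\sum_jP_{j\mu}^2\le C\gamma^2.$$

By (3), the family $(\delta_kX)^\top(P\circ\delta_k\bar a)$ has size at most $C\gamma$. This proves the claim.

*Conclusion.* Since $a-v=(a-\bar a)+N$, we have $\|Q\|_+\le C\eta$, and so $\|R\|_+\le C\eta$. Taking operator norms in (8) gives $\|z\|\le C\eta$. Lemma 1(a), with inner dimension $K$, gives

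$$\|zH\|_++\|H(X^\top z)\|_+\le C\|z\|+C(\|H\|+\sqrt\alpha)\|z\|_+\le C\eta.$$

Using (8) again, we get $\|z\|_+\le C\eta$. Hence $\|a\|_+\le72+C\eta$, and (6) gives $\|w\|_+\le8\|a\|_++C\eta$. This proves (a).

At $\tau=0$ we have $\Gamma=\Lambda=I$ and $N=0$, so the remaining estimates are linear in $a$. Without assuming (9), they give $\|z\|_+\le C(\|H\|+\sqrt\alpha)(1+\|z\|_+)$. Absorbing the last term and using (6) proves (b). ∎

It remains to show that $\rho_\tau$ is small. We use a continuity argument in $\tau$, in the spirit of proofs of local laws for random matrices [22].

**Proposition 2.** *For each $\tau\in[0,\beta]$, the hypotheses of Lemma 3(a) hold with probability at least $1-e^{-cn}$. Moreover, $\rho_\tau\le\alpha^{1/4}$ overwhelmingly.*

*Proof.* We use the standard singular value bounds for sign matrices [23, Theorems 4.4.5 and 4.6.1], with a union bound over $S$. For $0<t\le1$, with probability at least $1-Ce^{-ct^2n}$,

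$$\|\Xi^\top\Xi/n-I\|+\max_{|S|\le K}\|X_S\|\le C\sqrt{\alpha\ln(1/\alpha)}+t.\tag{11}$$

Fix a sufficiently small constant $\eta_0>0$. By Lemma 3 and continuity in $\tau$, (9) holds on any interval $[0,\tau]$ on which $\rho\le\eta_0$. Put

$$F_\tau=\min\Big\{\eta_0,\ \max_{s\le\tau}\rho_s\Big\}.$$

By (11) and Lemma 3(b), $\Pr(\rho_0>\eta_0)\le e^{-cn}$ and $\operatorname{med}F_0=o(1)$.

*Step 1: a median bound gives an exponential bound.* Suppose $\rho_0\le\eta_0$ at $\Xi$, and let $s$ be the first time at which $\rho_s=F_\tau$. Lemma 3(a) applies at $s$. We can write $\rho_s=\langle y,f(\Xi)\rangle$, where $f$ is one of $H,X,N,a,w$ at time $s$ and $y$ attains the relevant norm. Here $\|y\|_F\le1$ and $[f]\le C$. Then

$$F_\tau(\Xi^k)\ge F_\tau(\Xi)-|\langle y,\delta_kf\rangle|.$$

Lemma 2 therefore applies with $A=C/\sqrt n$ and exceptional event $\{\rho_0>\eta_0\}$. It gives a constant $c_0>0$, independent of $\tau$, such that

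$$\operatorname{med}F_\tau\le\eta_0/4\quad\Longrightarrow\quad\Pr(F_\tau>\eta_0/2)\le e^{-c_0n}.\tag{12}$$

*Step 2: an exponential bound improves the estimate.* Suppose that at some time $s$ the hypotheses of Lemma 3(a) fail with probability at most $e^{-c_0n}$. When they hold, (6) gives $\|a\|_F^2+\|w\|_F^2\le CK$. Exchangeability of the rows yields $\mathbb E(\|a_i\|_2^2+\|w_i\|_2^2)\le C\alpha$.

For a fixed unit vector $y\in\mathbb R^K$, each $(Ny)_i$ has mean zero by symmetry. The Poincaré inequality and (10) give

$$\mathbb E\|Ny\|_2^2\le\frac Cn\,\mathbb E\sum_{i,\mu}y_\mu^2P_{i\mu}^2+C\gamma^2\le C\gamma^2.$$

Apply Lemma 2 to the $2n$ row norms, and to $\|Ny\|_2$ for $y$ in a $1/2$-net of the sphere with at most $5^K$ points. Together with (11), this yields

$$\Pr(\rho_s>\alpha^{1/4})\le C(5^K+n)e^{-c\sqrt\alpha\,n}\le e^{-2K}.\tag{13}$$

*Step 3: induction.* Divide $[0,\beta]$ into $\lceil e^K\rceil$ equal intervals. On each, $\rho$ varies by at most $n^Ce^{-K}=o(1)$. Suppose $\operatorname{med}F_\tau\le\eta_0/4$ at a grid point, and let $\tau'$ be the next one.

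By (12), the hypothesis of Step 2 holds for every $s\le\tau'$. A union bound of (13) over the grid gives $\operatorname{med}F_{\tau'}\le\alpha^{1/4}+n^Ce^{-K}\le\eta_0/4$. No constant changes from one step to the next, so the induction reaches $\beta$. ∎

### 5.4. From Norms to Entries

**Proposition 3.** *For each fixed $\tau\in[0,\beta]$, w.h.p. $\|Y+\gamma T\|_\infty=o(1+\ell)$ and $\|b\|_\infty=o(1)$.*

*Proof.* We begin with a product estimate. Let $f$ and $g$ be polynomially bounded, of dimensions $n\times K$ and $K\times K$. Suppose that negating any row of $\Xi$ negates that row of $f$ and leaves $g$ unchanged. Suppose also that $[f]\le A$ and $[g]\le A'$ overwhelmingly, with $A,A'\ge\alpha^{1/4}$. Then w.h.p.

$$\sqrt n\,\|f(g-\mathbb Eg)\|_\infty\le CAA'\sqrt{\alpha\ln n}.\tag{14}$$

Indeed, the Poincaré inequality and Lemma 2 show that overwhelmingly the rows of $f$ have norm at most $CA\sqrt\alpha$. Likewise the columns of $g-\mathbb Eg$ have norm at most $CA'\sqrt\alpha$. Apply Lemma 1(a) to one row and one column. Each entry of the product then has $[\,\cdot\,]\le CAA'\sqrt\alpha$. Its law is symmetric, so (4) proves (14).

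By Proposition 2 and Lemma 3, both $z$ and $g=z^\top X-2H^2$ overwhelmingly have $\|\cdot\|_+\le C\alpha^{1/4}$. We have $\mathbb EH=0$. Since $g=JgJ$ and the columns of $\Xi$ are exchangeable, $\mathbb Eg$ is a bounded multiple of $J$. Thus (14) gives

$$\sqrt n\,(\|zH\|_\infty+\|Xg\|_\infty)\le C+C\alpha^{1/4}\sqrt{\alpha\ln n}.$$

Next consider $BX$. Since $\sqrt n\,wX=(\Xi-V)J$, the entries of $\sqrt n(\Lambda-I)wX$ and $\sqrt n\,\Delta X$ are $O(1+\|V\|_\infty)$.

For the remaining term, let $\bar\Lambda=\mathbb E\Lambda_1=O(1)$. The Poincaré inequality gives $\mathbb E\|\Lambda-\bar\Lambda I\|_F^2\le C$. Therefore, w.h.p.,

$$\sqrt n\,\|w(\Lambda-\bar\Lambda I)X\|_\infty\le2\operatorname{row}(w)\|\Lambda-\bar\Lambda I\|_F=o(1).$$

Substituting these bounds in (7) gives

$$\sqrt n\,\|z\|_\infty\le C\big(1+\alpha^{1/4}\sqrt{\alpha\ln n}+\|V\|_\infty\big).\tag{15}$$

To identify the main term, put $H_0=\Xi^\top\Xi/n-I$, so that $H=JH_0J$. Then $\Xi H_0=T+\frac{K-1}n\Xi$. Hoeffding's inequality gives, w.h.p.,

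$$\|T\|_\infty+\|H_0\mathbf 1\|_\infty\le C\sqrt{\alpha\ln n},\qquad \|\Xi\mathbf 1/K\|_\infty\le C\sqrt{\ln n/K}.$$

Hence

$$\|\Xi JH_0J-\Xi H_0\|_\infty\le\|H_0\|+2\|\Xi\mathbf 1/K\|_\infty\|H_0\mathbf 1\|_\infty=o(1).$$

It follows that $\sqrt n\,X(I-H)=-T+O(1)$ entrywise.

Now $\|V\|_\infty\le\|Y\|_\infty\le\gamma\sqrt n\|a\|_\infty$ and $\gamma\to0$, so the last term of (15) can be absorbed. Since $\Gamma=I+O(\alpha^{1/4})$, we obtain

$$\|Y+\gamma T\|_\infty\le C(\gamma+\alpha^{1/4}\ell).$$

Finally, $b=(\Xi-w\Xi-V)\mathbf 1/K$ has $[b]\le C\sqrt{n/K}$ overwhelmingly. By (4), w.h.p. $\|b\|_\infty\le C\sqrt{\ln n/K}$. ∎

### 5.5. Binary Noise and Finite Data

Take $\tau=\beta$.

**Proposition 4.** *W.h.p. $EF$ has a unique minimizer. In the coordinates of Section 5.2, this minimizer $(\hat w,\hat b)$ satisfies*

$$\|\hat V-V\|_F=o(1+\ell),\qquad \|\hat w-w\|_F=o(1),\qquad \|\hat b\|_\infty=o(1).$$

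*Proof. Step 1: binary noise.* For bounded $t$, write $\ln\mathbb Ee^{-\beta t\zeta_1}=\beta^2\lambda t^2/2+\chi(t)$. For some real $\kappa_3$, we have $\chi(t)=\kappa_3t^3+O(t^4)$ and $\chi'(t)=3\kappa_3t^2+O(|t|^3)$. Then

$$\Phi-\Psi_\beta=\frac1{2\beta^2}\sum_{i,\mu,\pm}\Gamma_ie^{\pm\beta V_{i\mu}}\big(e^{Z^\pm_{i\mu}}-1\big),\qquad Z^\pm_{i\mu}=\sum_j\chi(\pm w_{ij}\xi_j^\mu).$$

We bound the gradient of this difference at $(w,b)$. Put $\omega^2=n\sum_{i,j}w_{ij}^6$. We know that $\mathbb Ew_{12}^2\le C\alpha/n$, and (4) gives $\mathbb Ew_{12}^{10}\le Cn^{-5}$. By Cauchy–Schwarz, $\mathbb E\omega^2\le C\sqrt\alpha$. Thus $\omega=o(1)$ w.h.p.

The bounds $\|\Xi\|\le2\sqrt n$ and $(\sum_jw_{ij}^4)^2\le\|w_i\|_2^2\sum_jw_{ij}^6$ give $\|Z^\pm\|_F\le C\omega$. Proposition 3 gives $\Gamma_ie^{\pm\beta V_{i\mu}}\le C(1+\ell)$.

Treat the entries of $V$ and $w$ as separate variables. The gradient of $\Phi-\Psi_\beta$ in $V$ has Frobenius norm at most $C(1+\ell)\omega$. Using $\Gamma Y\Xi^\top=\lambda K\,aX^\top$, its derivative in $w_{ij}$ is

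$$\frac{3\kappa_3\lambda K}\beta\,w_{ij}^2(aX^\top)_{ij}+(1+\ell)\,O\Big(\sqrt K\,|w_{ij}|\sum_\pm\|Z_i^\pm\|_2+K|w_{ij}|^3\Big).$$

Divide by $\sqrt K$, as the dual of $\|\cdot\|_*$ requires. The second term then has Frobenius norm at most $C(1+\ell)\omega$. For the first, apply (4) to the off-diagonal entries of $w$ and $aX^\top$. Its expected squared Frobenius norm is at most $CKn^2n^{-3}=C\alpha$.

Since $\nabla\Psi_\beta(w,b)=0$, strong convexity shows that the minimizer $(w^*,b^*)$ of $\Phi$ is w.h.p. within $o(1+\ell)$ of $(w,b)$ in $\|\cdot\|_*$.

*Step 2: finite data.* Condition on such a $\Xi$, and let $h^*$ be the input of the network $(w^*,b^*)$. We have $\|V^*\|_\infty=o(\ln n)$ and $\operatorname{row}(w^*)\le1$. Hoeffding's lemma gives $\mathbb Ee^{-2x_ih_i^*(x)}\le n^{o(1)}$, uniformly in $i$.

Let $\Sigma$ be the second moment matrix of $(x,1)$, and put $\varphi(x)=\Sigma^{-1/2}(x,1)$. Since $\operatorname{Cov}(x)\succeq4p(1-p)I$, we have $\|\varphi(x)\|_2^2\le Cn$ for every state $x$.

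A change of network alters $h_i^*$ by $\langle d_i,\varphi(x)\rangle$ for some matrix $d$. The length of the change in $\|\cdot\|_*$ is $\sqrt K\|d\|_F/\beta$. If $\|d\|_F=n^{-1/2-\varepsilon/4}$, each input changes by at most $1$. As $e^{-t}\ge1-t+t^2/3$ on $[-1,1]$, the energy flow increases by at least

$$-\sum_i\langle g_i,d_i\rangle+\frac13\sum_id_i^\top A_id_i.\tag{16}$$

Here $g_i$ and $A_i$ are the sample averages of $x_ie^{-x_ih_i^*}\varphi$ and $e^{-x_ih_i^*}\varphi\varphi^\top$.

For changes that preserve symmetry and zero diagonal, the first sum has expectation zero by optimality of $h^*$. The second has expectation at least $c\|d\|_F^2$ by Proposition 1. Moreover,

$$\mathbb E\sum_i\|g_i-\mathbb Eg_i\|_2^2\le\frac{n^{2+o(1)}}m,\qquad \mathbb E\sum_i\|A_i-\mathbb EA_i\|_F^2\le\frac{n^{3+o(1)}}m.$$

By (1) and Markov's inequality, w.h.p. (16) is positive for all these $d$, and $EF$ is strictly convex. Its unique minimizer therefore lies within $o(1)$ of $(w^*,b^*)$ in $\|\cdot\|_*$.

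This proves the first two bounds. The formula $b=(\Xi-w\Xi-V)\mathbf 1/K$ gives $\|\hat b-b\|_2=o((1+\ell)\sqrt n/K)=o(1)$, which proves the third. ∎

### 5.6. Capacity Theorem

Each $t_{i\mu}$ is $1/n$ times a sum of $(n-1)(K-1)$ independent signs. Therefore

$$\Pr\big(|t_{i\mu}|\ge\sqrt{2\vartheta\alpha\ln n}\big)\le2n^{-\vartheta}.\tag{17}$$

Call $(i,\mu)$ *$\vartheta$-extreme* if $t_{i\mu}\le-\sqrt{2\vartheta\alpha\ln n}$. We need the following version of the crosstalk estimates in [2].

**Lemma 4.** *Let $K=n^{1-o(1)}$ and $K=o(n)$. For fixed $0<\vartheta<2$, w.h.p. there are $n^{\Omega(1)}$ pairs that are $\vartheta$-extreme. If $\vartheta<1$, then w.h.p. all but $o(K)$ columns contain such a pair.*

*Proof.* Fix $\vartheta'$ slightly larger than $\vartheta$. Mark $\lfloor n/\ln n\rfloor$ rows and $\lfloor K/\ln n\rfloor$ columns. For marked $i,\mu$, delete from $t_{i\mu}$ all terms in which $j$ or $\nu$ is marked. By Hoeffding's inequality, w.h.p. this changes every such $t_{i\mu}$ by only $O(\sqrt\alpha)$.

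What remains is $\xi_i^\mu\,y_\mu^\top Au_i/n$. Here $A$ is the unmarked submatrix, and $u_i,y_\mu$ are the unmarked parts of row $i$ and column $\mu$. Condition on $A$, whose singular values are w.h.p. $(1+o(1))\sqrt n$.

By Chebyshev's and Hoeffding's inequalities, each $y_\mu$ is *regular* with probability $1-o(1)$, meaning

$$\|A^\top y_\mu\|_2^2=(1+o(1))nK,\qquad \|A^\top y_\mu\|_\infty\le\sqrt n\ln n.$$

Let $\mathcal A_{i\mu}$ be the event that $y_\mu$ is regular and the remaining sum is at most $-\sqrt{2\vartheta'\alpha\ln n}$.

We use Kolmogorov's exponential bounds [24, Section 8.1]. A sum of independent signs with coefficient vector $g$ exceeds $s\|g\|_2$ with probability $e^{-(1+o(1))s^2/2}$, provided $s\to\infty$ and $s\|g\|_\infty/\|g\|_2\to0$. Given a regular $y_\mu$, the events $\mathcal A_{i\mu}$ are thus independent over $i$, each with probability $n^{-\vartheta'+o(1)}$. If $\vartheta'<1$, one of them occurs w.h.p. Exchangeability of the columns and Markov's inequality prove the second claim.

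Given $u_i$, the events are independent over $\mu$. Each has probability at most $n^{-\vartheta'+o(1)}$, because $\|Au_i\|_2^2=(1+o(1))nK$. Events sharing neither index are independent. Their total count $M$ therefore satisfies

$$\mathbb EM=n^{2-\vartheta'+o(1)},\qquad \operatorname{Var}M\le\big(1+n^{1-\vartheta'+o(1)}\big)\mathbb EM.$$

Chebyshev's inequality proves the first claim. ∎

**Proof of Theorem 1.** If $K=O(K^*)$, then $\ell=O(1)$. Equation (5) and Propositions 3 and 4 give (C).

By (17) with $\vartheta=2$ and $K=o(n)$, w.h.p. $\gamma|t_{i\mu}|\le2\ell$ for all $i,\mu$. If $K\le(1-\varepsilon)K^*$, then (2) and (C) give

$$\min_{i,\mu}\xi_i^\mu h_i(\xi^\mu)\ge c>0.\tag{18}$$

This is the first half of (A). Using (17) with $\vartheta$ slightly above $1$ gives the first half of (B) in the same way.

For the converse statements, (2) lets us choose a fixed $\vartheta$ with

$$\sqrt{2\vartheta}\,\ell\ge(1+c)\sinh\beta/\beta,$$

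where $\vartheta<2$ in (A) and $\vartheta<1$ in (B). By Proposition 3, every $\vartheta$-extreme pair has $\xi_i^\mu V_{i\mu}\ge1+c'$ for a constant $c'>0$.

Proposition 4 gives $\|\hat V-V\|_F^2=o(\ln n)$. Hence all but $O(\ln n)$ of these pairs have $\xi_i^\mu\hat V_{i\mu}\ge1+c'/2$. By (5), each of those bits is unstable in the MEF network. Lemma 4 completes the proof. ∎

**Proof of Corollary 2.** Put $W=w$ and $\theta=-rb$. The expected squared error is then a positive multiple of $\Psi_0$, plus a constant. At $\tau=0$ we have $Y=V$, so Proposition 3 gives

$$\xi_i^\mu h_i(\xi^\mu)=1+\gamma t_{i\mu}+o(1+\ell)$$

uniformly. By (17) and Lemma 4, the threshold is $2\ell=1$. Now use (2). ∎

### 5.7. Recall Theorem

**Proof of Theorem 2.** Number the nodes in the order of update. Let $L$ and $\hat L$ be the strictly lower triangular parts of $w$ and $\hat w$. We use the rescaled input $\hat wx+r\hat b$. By (18), there is a constant $0<\kappa\le1-2q$ such that $\xi_i^\mu(\hat w\xi^\mu+r\hat b)_i\ge\kappa$ for all $i,\mu$.

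*Sparse vectors.* By sign symmetry, distinct entries in a row of $w$ are uncorrelated. For a fixed unit vector $y$, this gives $\mathbb E\|Ly\|_2^2\le C\alpha$. Also $[L]\le C$ with probability $1-e^{-cn}$. Lemma 2 yields $\Pr(\|Ly\|_2>\kappa/20)\le e^{-cn}$, and likewise for $L^\top$.

Take a $1/2$-net of the unit sphere on each support of size $\lfloor\delta n\rfloor$. For a small constant $\delta$, a union bound shows that overwhelmingly $L$ and $L^\top$ have norm at most $\kappa/10$ on each such support. Splitting an arbitrary vector into sparse pieces also gives $\|L\|\le C$. By Proposition 4, w.h.p.

$$\|\hat Ly\|_2,\ \|\hat L^\top y\|_2\le\tfrac\kappa8\|y\|_2\quad\text{whenever }|\operatorname{supp}y|\le\delta n.\tag{19}$$

*One sweep.* Fix a center $\xi$ and a starting state $x$. Suppose that

$$\hat L\xi+\hat L^\top x+r\hat b=g+e,\qquad \xi_ig_i\ge\kappa\ \text{ for all }i.$$

Let $S'$ be the set of nodes updated incorrectly during the sweep, keeping only the first $\lfloor\delta n\rfloor$ if there are more. Write $\xi_{S'}$ for $\xi$ set to zero off $S'$. When $i\in S'$ is updated, its input is $g_i+e_i-2(\hat L\xi_{S'})_i$. Thus (19) gives $\kappa\sqrt{|S'|}\le\|e\|_2+\frac\kappa4\sqrt{|S'|}$, and so

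$$|S'|\le2\|e\|_2^2/\kappa^2.\tag{20}$$

If $x$ has error set $S$ with $|S|\le\delta n$, take $g=\hat w\xi+r\hat b$ and $e=-2\hat L^\top\xi_S$. Then (19) and (20) give $|S'|\le|S|/8$. In particular no errors were discarded in defining $S'$. Iterating proves (A).

*The first sweep from random noise.* Let $D=\operatorname{diag}((i-1)/n)$, and let $L_0$ be the strictly lower triangular part of $\Xi\Xi^\top/n$. Overwhelmingly, $\|a-X\|$ and $\|\Lambda-I\|$ are $o(1)$. Also $XX^\top-\Xi\Xi^\top/n$ has rank at most one and bounded norm. Equation (6) therefore gives $\|L-L_0\|_F=o(\sqrt K)$.

The entries of $(L_0-D)\Xi$ are centered, with variance at most $\alpha$. Thus $f=(L-D)\Xi/\sqrt n$ satisfies $\mathbb E\|f\|_F^2=o(K)$. Its columns are exchangeable, and $[f]\le C$ overwhelmingly. By Lemma 2, w.h.p.

$$\max_\mu\|(L-D)\xi^\mu\|_2=o(\sqrt n).$$

Moreover, $\|w\xi^\mu-\xi^\mu\|_2\le\|V\|+\|b\|_2=o(\sqrt n)$. With $r'=1-2q$, we conclude that for every center $\xi$ and state $x$,

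$$\hat L\xi+\hat L^\top x+r\hat b=\big(D+r'(I-D)\big)\xi+L^\top(x-r'\xi)+e',\qquad \|e'\|_2=o(\sqrt n).$$

The first term on the right can serve as $g$.

Now let $x$ be a $q$-corruption of $\xi$. The function $\|L^\top(x-r'\xi)\|_2$ is convex and $C$-Lipschitz in $x$, with mean at most $\|L\|_F=o(\sqrt n)$. Talagrand's inequality [21, Theorem 6.10] says that such a function of independent bounded variables exceeds its mean by $t$ with probability at most $e^{-ct^2}$. Hence, with probability at least $1-e^{-cn}$,

$$\|L^\top(x-r'\xi)\|_2\le\kappa\sqrt{\delta n}/4.\tag{21}$$

By (20), fewer than $\delta n/2$ errors then remain after one sweep. Part (A) finishes the proof of (B). ∎

**Proof of Corollary 1.** The matrix $L$ depends on $\Xi$ alone. Thus (21), with $q=p$, applies to each training sample, even though $\hat w$ depends on the data. A union bound shows that w.h.p. every sample reaches its own center.

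W.h.p. the centers are distinct and all are sampled. The difference between $\ln K$ and the empirical label entropy in nats is at most the $\chi^2$ divergence from the uniform law. That divergence has mean $(K-1)/m=o(1)$. ∎

## 6. Discussion

Theorem 1(C) separates two effects. The attenuation of crosstalk by $\gamma$ is shared with least squares and produces the exponent $1/3$. The exponential loss adds the $\operatorname{arcsinh}$, which compresses the rare large crosstalk values responsible for errors. This accounts for the advantage of MEF over the delta rule.

The results have several limits. The sample bound $n^{3+\varepsilon}$ comes from a simple perturbation argument, and we do not claim that it is necessary. Finding the critical sample size remains open. The centers must be independent and uniform, so correlated sources such as fingerprints are covered only by Proposition 1. The errors decay like powers of $K/n$, so $K^*$ need not be numerically accurate for small networks. Finally, above $K^*$ we prove the failure of exact storage, not the failure of approximate clustering.

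The constant in $K^*$ diverges as $p\to0$. This suggests that slowly vanishing noise may restore linear capacity, a regime that our proof does not cover.

## 7. Conclusions

For $\sqrt n\le K=o(n)$ random sources, fixed bit noise, and at least $n^{3+\varepsilon}$ samples, minimum energy flow has a sharp capacity of order $n/(\ln n)^{1/3}$. Below this capacity, the network stores every unseen source exactly and corrects random noise at any fixed rate less than one half. For subexponential sample sizes, its attractors also give the true number of clusters.
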